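# The essential order of logistic networks with lattice weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nearly exponential networks of Ritter, Wang and Xu have one hidden neuron for each point of a scaled integer cube. The scale, the thresholds and the outer weights are unrestricted. We ask whether this lattice structure alone forces a well approximated function to be smooth. For the logistic activation we determine the order of uniform approximation on the line for every continuous function of compact support. Orders up to one are characterized by $p$-variation and imply no Hölder condition. Orders $\alpha>1$ are characterized by a new modulus of smoothness. They imply Hölder smoothness of every order below $\alpha/2$, and this is sharp. We also prove an inverse theorem on the cube in every dimension.

**Keywords:** Essential order of approximation; Logistic neural networks; Inverse theorem; Modulus of smoothness

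## 1. Introduction

A feedforward neural network with $d$ inputs and one hidden layer computes a function

$$\mathcal N(x)=\sum_{k=1}^m a_k\,\sigma(w_k\cdot x+b_k),\qquad x\in\mathbb R^d. \tag{1.1}$$

In this paper $\sigma(t)=1/(1+e^{-t})$ is the logistic function. The density of these networks is classical (Cybenko, 1989), as are upper bounds for their error on smooth functions (Mhaskar, 1996). Much less is known about inverse theorems, which deduce smoothness from a rate of approximation (DeVore, Hanin, & Petrova, 2021).

Ritter (1999) proved an upper bound for all nearly exponential activations, among them $\sigma$, using only networks of the form

$$g(x)=\sum_{\lambda\in\{0,1,\dots,n\}^d}a_\lambda\,\sigma(l\,\lambda\cdot x+b_\lambda),\qquad l>0. \tag{1.2}$$

We call $l$ the *step* of $g$. Xu and Wang (2006) and Wang and Xu (2010) sharpened the bound. They also stated a matching lower bound, according to which the error is $O(n^{-\alpha})$ exactly on the Lipschitz class of order $\alpha\le2$. Goebbels (2020a, 2020b) disproved that lower bound, using functions that concentrate at an endpoint. His examples do not determine the true order, nor whether any inverse theorem survives in the interior.

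For the general networks (1.1), no rate implies a Hölder condition. To see this, consider $\sum_k\varepsilon_k\sigma(w_k(x-\frac12))$, where $\varepsilon_k>0$ is any summable sequence and $w_k$ grows fast enough. The closest inverse theorems that we know concern piecewise polynomial activations (Gribonval, Kutyniok, Nielsen, & Voigtlaender, 2022), or assume separated centers or quasi-uniform inner parameters (Mhaskar, 2004; Liu, Mao, & Xu, 2026).

The class (1.2) is invariant under dilation, so it satisfies no inequality $\|\nabla g\|\le C_n\|g\|$. Its only constraint is that the weights have a common step and each is used once. *Is this constraint enough to force smoothness?*

We show that it is, once the error decays like a power of the number of neurons with exponent below $-1$. Such a rate prevents the step from being large. In one variable this leads to a complete description of the order of approximation.

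Section 2 states the results. Section 3 proves the direct estimate, Sections 4 and 5 prove the two main theorems, and Section 6 concludes.

## 2. Notation and main results

Let $R_n^\sigma(d)$ be the set of functions (1.2). Since $\sigma(-t)=1-\sigma(t)$ and the term $\lambda=0$ is an arbitrary constant, this is the class of Wang and Xu (2010). We write $d_\infty(f,R_n^\sigma(d))$ for the distance in $C([0,1]^d)$.

Let $\mathcal C$ be the space of continuous real functions on $\mathbb R$ that vanish outside $[0,1]$. Let $\|\cdot\|$ be the supremum norm **on the whole line**. For $f\in\mathcal C$ put

$$E_n(f)=\inf_{g\in R_n^\sigma(1)}\|f-g\|,\qquad \operatorname{ord}(f)=\sup\{\alpha\ge0:E_n(f)=O(n^{-\alpha})\}.$$

The $p$-variation $V_p(f)$ is the supremum of $(\sum_k|f(x_{k+1})-f(x_k)|^p)^{1/p}$ over finite increasing sequences. We write $\Delta_t^r$ for the $r$th forward difference and $\omega_r(f,h)$ for the usual modulus of smoothness. For noninteger $s>0$, $C^s$ is the Hölder class. The letters $C,c$ denote positive constants, independent of $n$ and of the network parameters, which may change from line to line.

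**Definition 1.** For an interval $I$ let

$$\omega_r(f,h;I)=\sup\{|\Delta_t^rf(x)|:0<t\le h,\ [x,x+rt]\cap I\ne\emptyset\}.$$

With the cells $I_j=[\frac{j-1}n,\frac jn]$, the *redistributed modulus* of $f\in\mathcal C$ is

$$\Omega_r(f,n)=\inf\Big\{\max_{1\le j\le n}\omega_r(f,h_j;I_j):\ h_j>0,\ \sum_{j=1}^n\frac1{h_j}\le n^2\Big\}.$$

Thus each cell has its own resolution, and the harmonic mean of the resolutions is at least $1/n$. The choice $h_j=1/n$ is admissible, and every admissible choice has $h_j\ge n^{-2}$. Hence

$$\omega_r(f,n^{-2})\le\Omega_r(f,n)\le\omega_r(f,n^{-1}). \tag{2.1}$$

**Theorem 1.** *Let $f\in\mathcal C$.*

(i) *For $0<\alpha\le1$, $\operatorname{ord}(f)\ge\alpha$ if and only if $V_p(f)<\infty$ for every $p>1/\alpha$.*

(ii) *For $\alpha>1$ and an integer $r\ge\alpha$, $\operatorname{ord}(f)\ge\alpha$ if and only if $\Omega_r(f,n)=O(n^{-\beta})$ for every $\beta<\alpha$.*

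(iii) *Suppose that $f\ne0$, $g_n\in R_n^\sigma(1)$ and $\|f-g_n\|=O(n^{-\beta})$ with $\beta>1$. Then the step of $g_n$ is $O(\log^3n)$.*

(iv) *If $\operatorname{ord}(f)>1$, then $f\in C^s$ for every noninteger $s<\frac12\operatorname{ord}(f)$.*

(v) *Let $\chi\in\mathcal C$ be smooth and equal to $1$ near $\frac12$. If $s>0$ is not an even integer, then*

$$\operatorname{ord}\big(\chi(x)\,|x-\tfrac12|^s\big)=\max(1,2s).$$

**Theorem 2.** *Let $d\ge1$ and $f\in C([0,1]^d)$. Suppose that $d_\infty(f,R_n^\sigma(d))=O(n^{-ad})$ with $a>1$. Then $f$ is locally of class $C^s$ in $(0,1)^d$ for every noninteger*

$$0<s<\min(a-1,\ a/2).$$

*In particular, if the error decays faster than every power of $n$, then $f$ is infinitely differentiable in the open cube.*

**Remark 1.** The guaranteed smoothness jumps at order one. Every $f\in\mathcal C$ of bounded variation has $E_n(f)=O(1/n)$ by (4.7) below, however poor its modulus of continuity. Every order above one already forces $f\in C^{1/2}$. Together with (v), this shows that for the logistic function the equivalence stated by Wang and Xu fails for every $\alpha\in(0,2]$, even at interior points.

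**Remark 2.** Let $d=1$ in Theorem 2. By Remark 1, the condition $a>1$ cannot be relaxed. By (v), an affine change of variable and restriction, the bound $a/2$ is optimal for $a\ge2$. For example, $|x-\frac12|$ has order exactly $2$ on $[0,1]$, whereas the upper bounds of Ritter and of Wang and Xu give order $1$.

## 3. Uniform approximation by networks with lattice weights

**Theorem 3.** *For $f\in\mathcal C$ and integers $r\ge1$, $n\ge8$ and $1\le L\le n$,*

$$E_{12nL^2}(f)\le C\,\Omega_r(f,n)+Cn^Ce^{-cL}\|f\|, \tag{3.1}$$

*where the constants depend only on $r$.*

The function $\sigma$ has simple poles of residue $1$ at the odd multiples of $\pi\mathrm i$. At distance $\delta$ from them it is bounded by $C(1+1/\delta)$. We also use two classical facts.

- *Whitney's theorem* (DeVore & Lorentz, 1993). On a compact interval, the distance from a continuous function to the polynomials of degree less than $r$ is at most $C_r$ times the supremum of its $r$th differences inside the interval.
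- *The trapezoidal rule* (Trefethen & Weideman, 2014). Let a function be analytic in $|\operatorname{Im}t|\le y$, tend uniformly to zero at infinity there, and have $L^1$ norm at most $M$ on each horizontal line. Then the trapezoidal rule on $\mathbb R$ with spacing $h$ has error at most $2M/(e^{2\pi y/h}-1)$.

We first show that a group of real weights can imitate a complex weight.

**Lemma 1.** *Let $0<\delta\le\pi/8$, $n\le|w|\le30n$ and $|\arg w|\le\pi/4-2\delta$. For distinct $w_1,\dots,w_m\in[n,2n]$ there are $\tau_k\in\mathbb C$ such that*

$$\sup_{x\in\mathbb R}\Big|\sigma(wx-\pi)-\sum_{k=1}^m\tau_k\sigma(w_kx-\pi)\Big|\le C\delta^{-1}e^{-c\delta m}.$$

**Proof.** Let $\Sigma$ be the sector $|\arg\zeta|<\pi/4-\delta$. For real $x$ and $\zeta\in\Sigma$, the point $\zeta x-\pi$ has distance at least $c\delta$ from the poles of $\sigma$. So $\zeta\mapsto\sigma(\zeta x-\pi)$ has norm at most $C/\delta$ in $H^\infty(\Sigma)$.

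For a suitable $\kappa\in[2,4]$, the map $\phi(\zeta)=(\zeta/n)^\kappa$ takes $\Sigma$ onto the right half-plane. The Blaschke factors $b_k=(\phi-\phi(w_k))/(\phi+\phi(w_k))$ satisfy

$$1-|b_k(w)|^2=\frac{4\phi(w_k)\operatorname{Re}\phi(w)}{|\phi(w)+\phi(w_k)|^2}\ge c\delta.$$

Hence evaluation at $w$ has norm at most $e^{-c\delta m}$ on the subspace of functions vanishing at all the $w_k$. Extend it to $H^\infty(\Sigma)$ with the same norm. The extension differs from evaluation at $w$ by a functional that vanishes on this subspace, that is, by a combination of the evaluations at the $w_k$. □

**Proof of Theorem 3.** Let $\|f\|=1$, and call a quantity *moderate* if it is $O(n^C)$. Take admissible $h_j$ in Definition 1 and put $\eta=\max_j\omega_r(f,h_j;I_j)\le2^r$.

*Step 1: a meromorphic approximant.* Divide $I_j$ into $m_j=\lceil1/(nh_j)\rceil$ equal pieces, so that $\sum m_j\le2n$. Whitney's theorem gives a piecewise polynomial $S$ of degree less than $r$, zero outside $[0,1]$, with $\|f-S\|\le C\eta$.

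At a knot $\xi$, let $Q_\xi$ be the right polynomial minus the left one. Assign $\xi$ to a cell $I_j\ni\xi$ with largest $m_j$, and put $W_\xi=nm_j$. Apply Whitney's theorem on the interval of length $1/W_\xi$ centered at $\xi$. The resulting polynomial is within $C\eta$ of each adjacent piece of $S$ on half of that interval. Therefore

$$|Q_\xi(z)|\le C\eta\,(1+W_\xi|z-\xi|)^{r-1},\qquad z\in\mathbb C.$$

Put $F(z)=\sum_\xi Q_\xi(z)\,\sigma(W_\xi(z-\xi))$. For real $x$,

$$|F(x)-S(x)|\le C\eta\sum_\xi e^{-W_\xi|x-\xi|/2}\le C\eta\sum_je^{-n\operatorname{dist}(x,I_j)/2}\le C\eta.$$

*Step 2: removal of the low poles.* The function $F$ has $O(n^2)$ poles $q$ with $0<\operatorname{Im}q\le1/n$. They are simple and have moderate residues. If $q$ lies above a knot assigned to $I_j$, put

$$u_j=\frac{j-4}n,\qquad w_q=\frac{\pi(1+\mathrm i)}{q-u_j},\qquad N_q(z)=\sigma\big(w_q(z-u_j)-\pi\big).$$

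We have $3/n\le\operatorname{Re}(q-u_j)\le4/n$ and $\operatorname{Im}q\ge\pi/(nm_j)$. Thus

$$n\le|w_q|\le2n,\qquad 0\le\arg w_q\le\pi/4-c/m_j. \tag{3.2}$$

The poles of $N_q$ are $q+\nu(1+\mathrm i)(q-u_j)$, $\nu\in\mathbb Z$. All of them except $q$ are at least $3/n$ from the real axis. Let

$$G=\sum_qw_q\operatorname{Res}(F,q)\,N_q,\qquad H(z)=F(z)-G(z)-\overline{G(\bar z)}.$$

Then $H$ is analytic for $|\operatorname{Im}z|\le1/n$. Since $\sum_\xi Q_\xi=0$, in this strip $H$ differs from its limit at $\pm\infty$ by $O(n^Ce^{-cn|\operatorname{Re}z|})$ when $\operatorname{Re}z\notin[-1,2]$.

Some height in $[\frac1{2n},\frac3{4n}]$ differs by at least $cn^{-3}$ from the heights of all the poles. The function $H$ is moderate on the horizontal line at this height and on its reflection. By the maximum principle it is moderate for $|\operatorname{Im}z|\le1/(2n)$.

*Step 3: the smooth remainder.* Put $y=1/(8n)$, $W=\pi/y$ and

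$$\mu(t)=\frac{H(t+\mathrm iy)-H(t-\mathrm iy)}{2\mathrm iy}.$$

The Fourier transform of $\mu$ at frequency $\omega$ is that of $H'$ multiplied by $\sinh(y\omega)/(y\omega)$. The transform of $W\sigma'(Wx)$ is the reciprocal of this factor. Hence

$$H(x)=H(-\infty)+\int_{\mathbb R}\mu(t)\,\sigma(W(x-t))\,dt.$$

For $|\operatorname{Im}t|\le y/2$ the integrand is analytic and bounded by $|\mu(t)|$. Apply the trapezoidal rule with spacing $1/(nL)$ and discard the nodes outside $[-1,2]$. Up to a uniform error $Cn^Ce^{-cL}$, this expresses $H$ as a constant plus $3nL+1$ terms $\sigma(W(x-u)-\pi)$ with moderate coefficients.

*Step 4: distribution of the weights.* Take $l=1/(6L^2)$. Reserve $m_jL$ multiples of $l$ in $[n,2n]$ for the cell $I_j$, and $L$ further multiples for each term of Step 3. At most $6nL^2$ are needed, so they can all be distinct.

Apply Lemma 1, with the variable shifted, to each term of Step 3 with $\delta=\pi/8$. Using (3.2), apply it to each $N_q$ with $\delta=c/m_j$. All the $N_q$ of one cell have the same shift $u_j$, so they use the same $m_jL$ neurons. Taking real parts, we obtain an element of $R^\sigma_{12nL^2}(1)$ within $Cn^Ce^{-cL}$ of $F=H+2\operatorname{Re}G$. With Step 1 this gives (3.1). □

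## 4. Proof of Theorem 1

The inverse estimates must exclude massive cancellation between neurons. We isolate terms by an interpolating polynomial, as in the power sum method of Turán (1984).

**Lemma 2.** *Let $D\ge1$ and $0<\delta\le1$. Let $Z_0,Z_1\subset\{|z|\le D\}$ have $S$ points in all, and let their distance be at least $\delta$. There is a polynomial $P$ of degree less than $S$, equal to $0$ on $Z_0$ and to $1$ on $Z_1$, whose coefficients have absolute sum at most $(16D/\delta)^S$.*

**Proof.** Let $\Gamma$ be the boundary of the union of the discs of radius $\delta/2$ about the points of $Z_1$. Its length is at most $\pi\delta S$, and its distance from all the nodes $z_1,\dots,z_S$ is at least $\delta/2$. The $j$th coefficient in Newton's formula for $P$ is

$$\frac1{2\pi\mathrm i}\int_\Gamma\frac{dz}{(z-z_1)\cdots(z-z_j)},$$

which has modulus at most $S(2/\delta)^{j-1}$. The coefficients of the corresponding basis polynomial have absolute sum at most $(2D)^{j-1}$. Sum over $j$. □

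The next lemma shows that a network with a large step is almost constant between short intervals. As in Müntz's theorem, the decisive quantity is the sum of the reciprocal weights. For use in Section 5 we allow any dimension. Fix $v\in(0,\infty)^d$ such that

$$|\mu\cdot v|\ge c|\mu|^{-d}\qquad\text{for all }\mu\in\mathbb Z^d\setminus\{0\}. \tag{4.1}$$

Almost every $v$ has this property, by the Borel–Cantelli lemma. For $d=1$ we take $v=1$.

**Lemma 3.** *Let $A>0$ and $n\ge n_0(A,v)$. Let $g\in R_n^\sigma(d)$ have step $l$, and suppose that $G(t)=g(x_0+tv)$ satisfies $|G|\le1$ on a compact interval $J$. Then there is a union $X\subset J$ of at most $N=(n+1)^d$ intervals such that*

$$|X|\le C(A,v)\,l^{-1}n^{d-1}\log^3n,$$

*and $G$ oscillates by at most $n^{-A}$ on each component of $J\setminus X$.*

**Proof.** After rescaling $t$ and $J$ we may take $l=1$. Write

$$G(t)=\text{const}+\sum_{\lambda\ne0}a_\lambda\sigma(w_\lambda(t-c_\lambda)),\qquad w_\lambda=\lambda\cdot v.$$

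The $w_\lambda$ are distinct, and $H=\sum_{\lambda\neq0}1/w_\lambda$ satisfies $c\le H\le Cn^{d-1}\log n$. Omit the terms with $a_\lambda=0$. With $K=A+d+1$, put

$$\theta_\lambda(t)=w_\lambda|t-c_\lambda|,\qquad u_\lambda=\log(n^K|a_\lambda|)-\theta_\lambda,\qquad\Phi=\max_\lambda u_\lambda.$$

Let $X=\{t\in J:\Phi(t)\ge1\}$, a union of at most $N$ intervals. On a component of $J\setminus X$ we have $|a_\lambda|e^{-\theta_\lambda}\le en^{-K}$, so each neuron oscillates by at most $en^{-K}$. It remains to bound $|X|$.

*Step 1: an exceptional set.* Let $y=\eta/\log n$, where $\eta\le1/8$ is a constant chosen below. Call $t\in J$ *regular* if $t+1\in J$ and $\sum_\lambda1/\theta_\lambda(t)\le y$.

Some term of this sum exceeds $y$ only on a set of measure at most $2H/y$. The terms below $y/(2N)$ add up to at most $y/2$. The terms between these two levels have total integral at most $2H\log(2N)$. By Chebyshev's inequality, the irregular points have measure at most $C\eta^{-1}H\log^2n$.

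*Step 2: cancellation needs many neurons.* Let $\nu(t)$ be the number of $\lambda$ with $u_\lambda(t)\ge0$. We claim that

$$\Phi(t)\le C\nu(t)\log n\qquad\text{for regular }t\in X. \tag{4.2}$$

Fix such a $t$, and note that all $\theta_\lambda\ge4$ there. Put $w^*=\max(1,\max w_\lambda)$. For $0\le s\le1/w^*$,

$$G(t+s)=\text{const}+\sum_\lambda\sum_{j\ge1}\pm a_\lambda e^{-j\theta_\lambda}e^{\pm jw_\lambda s}, \tag{4.3}$$

where the sign in the exponent depends only on $\lambda$.

Let $M=n^{-K}e^{\Phi(t)}$ be the largest of the numbers $|a_\lambda|e^{-\theta_\lambda}$, attained at $\lambda_0$. Put $T=\min(\Phi(t),N^2)$. Call $(\lambda,j)$ *active* if $|a_\lambda|e^{-j\theta_\lambda}\ge Me^{-T}$. An active pair has $u_\lambda(t)\ge0$ and $j\le1+T/\theta_\lambda$. So there are at most $\nu(t)+yT$ active pairs.

Put $\tau=1/(3N^2w^*)$. Take as nodes the number $1$ and the values $e^{\pm jw_\lambda\tau}$ belonging to the active terms of (4.3). They lie in $[e^{-1},e]$, and their number $S$ satisfies

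$$S\le2\nu(t)+yT\le3N^2.$$

By (4.1), distinct nodes differ by at least $n^{-C}$. Lemma 2 gives $P(z)=\sum_{m<S}p_mz^m$, equal to $1$ at the node of $(\lambda_0,1)$ and to $0$ at the others, with $\sum|p_m|\le n^{CS}$.

The sum $\sum_mp_mG(t+m\tau)$ has modulus at most $n^{CS}$. Insert (4.3) into it. The constant disappears, and each other term is multiplied by $P(e^{\pm jw_\lambda\tau})$.

Any other pair with the same node as $(\lambda_0,1)$ has $j\ge2$, and each neuron gives at most one such pair. The active terms therefore contribute at least $M(1-\sum e^{-\theta_\lambda})\ge M/2$ in modulus.

For every pair, $|P(e^{\pm jw_\lambda\tau})|\le n^{CS}e^j$. The first inactive $j$ of a neuron is at most $2+T/4$. Summing geometric series, we find that the inactive terms contribute at most $CNn^{CS}Me^{-3T/4}$. Hence

$$M\le n^{CS}\big(1+Me^{-3T/4}\big).$$

Since $1/M\le n^Ke^{-T}$, it follows that

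$$T\le C_1S\log n\le2C_1\nu(t)\log n+C_1\eta T,$$

with $C_1$ independent of $\eta$. Choose $\eta\le1/(2C_1)$. Then $T\le4C_1\nu(t)\log n$, which is less than $N^2$ for large $n$. So $T=\Phi(t)$, and (4.2) follows.

*Step 3: integration.* For $b=1,2,4,\dots$ let $X_b$ be the set of regular points with $b\le\Phi<2b$. The function $u_\lambda$ has slopes $\pm w_\lambda$, so (4.2) gives

$$b\,|X_b|\le C\log n\sum_\lambda|\{0\le u_\lambda<2b\}|\le4CbH\log n.$$

Also by (4.2), only $O(\log n)$ of the sets $X_b$ are nonempty. With Step 1, $|X|\le CH\log^2n$. □

Now let $d=1$. Write $g\in R_n^\sigma(1)$ as $a_0+\sum_{k=1}^na_k\sigma(kl(x-c_k))$, and put

$$y_k=\frac\pi{kl},\qquad p_k=c_k+\mathrm iy_k,\qquad B_g(x)=\sum_{k=1}^n\frac1{|x-p_k|}.$$

In the upper half-plane, the $k$th term has poles at $c_k+\mathrm i\nu y_k$, $\nu=1,3,5,\dots$, each with residue $a_ky_k/\pi$.

**Lemma 4.** *Let $0<\varepsilon<1$, $n\ge n_0(\varepsilon)$ and $\|g\|\le1$. Then $|a_k|\le e^{n^3}$ for $k\geq1$. For each real $x$, the function $g$ is analytic and bounded by $C(\varepsilon)$ in the disc $|z-x|\le\rho(x):=n^{-\varepsilon}/B_g(x)$.*

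**Proof.** Fix $x$ and put

$$\gamma=\varepsilon/10,\qquad\theta=1-3\gamma,\qquad\Lambda_j=\log^+|a_j|,\qquad\beta_j=y_j^\gamma|x-p_j|^\theta.$$

We first prove that

$$\Lambda_j\le\big(|x-p_j|/\rho(x)\big)^\theta\qquad(1\le j\le n). \tag{4.4}$$

Choose $k$ maximizing $\Lambda_k/\beta_k$. We may assume $\Lambda:=\Lambda_k>0$. An affine change of variable makes $p_k=\mathrm i$, so that $y_j=k/j$. Since $|x-\mathrm i|\ge1$, maximality gives

$$\Lambda_j\le\Lambda\,y_j^\gamma(2+|p_j|)^\theta. \tag{4.5}$$

On the closed upper half-plane let $\psi(z)=\exp(-\frac\Lambda2(-\mathrm iz)^{1-\gamma})$. Then $|\psi|$ decreases upward along vertical lines, and

$$|\psi(z)|\le e^{-2\kappa\Lambda|z|^{1-\gamma}},\qquad\kappa=\tfrac14\sin(\pi\gamma/2).$$

For an upper pole $q$ of neuron $j$ put $T(j,q)=a_jy_j\psi(q)$. In particular, $|T(k,p_k)|=e^{\Lambda/2}$.

We have $y_j\le|p_j|\le|q|$. So (4.5) gives $\Lambda_j\le\kappa\Lambda|q|^{1-\gamma}$ whenever $|q|$ exceeds a constant $D_0=D_0(\gamma)\ge1$. For a sufficiently large constant $D\ge D_0$, it also gives $\Lambda_j\le\Lambda/4$ whenever $|q|\le D_0$ and $y_j<1/D$.

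Call $(j,q)$ *active* if $|q|\le D$ and $y_j\ge1/D$. Every inactive pair satisfies

$$|T(j,q)|\le y_j\,e^{\Lambda/4}e^{-\kappa\Lambda|q|^{1-\gamma}}. \tag{4.6}$$

Let $s\ge1$ be the number of neurons with an active pole. There are at most $D^2s$ active pairs.

Among these $s$ neurons choose $m$ maximizing $|T(m,p_m)|/y_m^2$. Any other active pair at height $y_m$ belongs to a neuron $j=\nu m$ with odd $\nu\ge3$. It satisfies

$$|T(j,q)|\le|T(j,p_j)|\le\nu^{-2}|T(m,p_m)|.$$

Hence the sum of $T(j,q)$ over the active pairs at height $y_m$ has modulus at least $\frac12|T(m,p_m)|\ge\frac12D^{-2}e^{\Lambda/2}$.

Distinct heights $\nu k/j$ differ by at least $n^{-2}$. By Lemma 2 there is a polynomial $P$, equal to $1$ at the active poles of height $y_m$ and to $0$ at the other active poles, with

$$|P(z)|\le n^{Cs}(1+|z|)^{D^2s}.$$

Suppose that $\Lambda\ge C_2s$ for a large constant $C_2$. Since $\log(1+u)\le2u^{1-\gamma}$ for $u\ge0$, we then have

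$$|P(z)|\,e^{-\kappa\Lambda|z|^{1-\gamma}}\le n^{Cs}(1+|z|)^{-2}.$$

Apply the residue theorem to each neuron, on large rectangles passing midway between its poles. This gives

$$\int_{\mathbb R}gP\psi=2\mathrm i\sum_{(j,q)}T(j,q)P(q).$$

The left side has modulus at most $2n^{Cs}$. By (4.6) and the inequality $\sum_{\nu\ge1}y(1+\nu y)^{-2}\le1$, the inactive pairs contribute at most $n^{Cs+1}e^{\Lambda/4}$ to the sum. Thus $e^{\Lambda/2}\le n^{Cs}e^{\Lambda/4}$, and $\Lambda\le Cs\log n$. This bound also holds when $\Lambda<C_2s$.

Each of the $s$ neurons has $\beta_j\le C\beta_k$. Hence $\max_j\Lambda_j/\beta_j\le C\log n\sum_m1/\beta_m$. Using $y_j/y_m\le n$ and Hölder's inequality, we obtain

$$\Lambda_j\le Cn^\gamma\log n\sum_m\frac{|x-p_j|^\theta}{|x-p_m|^\theta}\le Cn^{4\gamma}\log n\,\big(|x-p_j|\,B_g(x)\big)^\theta.$$

Since $\varepsilon\theta>4\gamma$, this proves (4.4). Taking $x=c_j$ and noting that $y_jB_g(c_j)\le n^2$, we get $\Lambda_j\le n^3$.

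For the second assertion, normalize instead so that $x=0$ and $\rho(x)=1$. Then $\sum_j1/|p_j|=n^{-\varepsilon}\le\frac12$. Let

$$\psi_0(z)=\exp\big(-(-\mathrm iz)^\theta/\cos(\pi\theta/2)\big).$$

Then $|\psi_0(z)|\le e^{-|z|^\theta}$, so (4.4) gives $|a_j\psi_0(q)|\le1$ at every upper pole $q$ of neuron $j$. For $|z|\le1$ and $\operatorname{Im}z>0$, put $K_z(t)=\frac1{t-z}-\frac1{t-\bar z}$. The residue theorem gives

$$g(z)\psi_0(z)=\frac1{2\pi\mathrm i}\int_{\mathbb R}g\psi_0K_z-\frac1\pi\sum_{(j,q)}a_jy_j\psi_0(q)K_z(q).$$

The first term is a Poisson integral, of modulus at most $1$. The second is bounded by $C\sum_{(j,q)}y_j|q|^{-2}\le C\sum_j1/|p_j|\le C$. Finally $|\psi_0(z)|\ge c$, and the lower half-disc follows by symmetry. □

The next argument follows the scheme of Dolzhenko's (1962) inverse theorem for rational approximation.

**Lemma 5.** *Let $f\in\mathcal C$ and $E_n(f)=O(n^{-\beta})$ with $\beta>0$. Then $V_p(f)<\infty$ whenever $p\ge1$ and $p>1/\beta$. If $\beta>1$, then $f$ is absolutely continuous.*

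**Proof.** Let $g$ be as in Lemma 4, and rescale so that $l=1$. Outside $U=\bigcup_k[c_k-n^4,c_k+n^4]$, the function $g$ is within $ne^{n^3-n^4}$ of a locally constant function.

Since $|U|\le2n^5$ and $y_k\ge1/n$, we have $\int_UB_g\le Cn\log n$. Divide $U$ into $O(n^{1+2\varepsilon}\log n)$ intervals on each of which $\int B_g\le n^{-2\varepsilon}$. Within distance $1/(2B_g(x))$ of $x$ we have $B_g\ge B_g(x)/2$. So such an interval, with left end $x$, has length at most $2n^{-\varepsilon}\rho(x)$.

By Lemma 4, Taylor polynomials of a fixed degree, depending on $\varepsilon$ and $\beta$, approximate $g$ on these intervals within $Cn^{-\beta}$. Consequently there are piecewise polynomials $S_j$ on $[0,1]$, of fixed degree and with $O(2^{(1+3\varepsilon)j})$ pieces, such that $|f-S_j|\le C2^{-\beta j}$. Counting monotone pieces gives

$$V_p(S_{j+1}-S_j)\le C2^{(1+3\varepsilon)j/p-\beta j}.$$

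This is summable for small $\varepsilon$, so $V_p(f)<\infty$.

If $\beta>1$, take $p=1$. The measures $dS_j$ then converge to $df$ in total variation. They have no singular continuous part, so neither has $df$. Since $f$ is continuous, $df$ has no atoms. □

**Proof of (i).** Necessity is contained in Lemma 5. For sufficiency we use the classical construction of step functions with free knots.

Let $0<V_p(f)<\infty$ and $\eta=V_p(f)n^{-1/p}$. Starting from $0$, mark the successive points $x_1<x_2<\cdots$ at which $f$ has first changed by $\eta$ since the previous mark. There are at most $n$ of them. They define a step function within $\eta$ of $f$, with jumps $\pm\eta$. Replace its $k$th jump by $\pm\eta\,\sigma(kl(x-x_k))$ and let $l\to\infty$. This gives

$$E_n(f)\le2V_p(f)\,n^{-1/p}. \tag{4.7}$$

**Proof of (iii).** Choose $x_0$ with $f(x_0)\ne0$. Apply Lemma 3 to $g_n/(2\|f\|)$, with $J=[0,x_0]$ and $A=\beta$. The increments of $f$ over the components of $J\setminus X$ add up to $O(n^{1-\beta})$. By Lemma 5, $f$ is absolutely continuous, so

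$$|f(x_0)|\le\int_X|f'|+O(n^{1-\beta}).$$

Thus $|X|\ge c(f)>0$ for large $n$. Since $|X|\le Cl^{-1}\log^3n$, the assertion follows.

**Proof of (ii).** Sufficiency follows from Theorem 3, with $L$ a large multiple of $\log n$, because $E_n(f)$ is nonincreasing.

For necessity let $f\ne0$ and $1<\beta<\alpha$, and fix a small $\varepsilon$. Choose $g_j\in R^\sigma_{2^j}(1)$ with $\|f-g_j\|\le C2^{-\beta j}$. By (iii), the step of $g_j$ is $O(j^3)$. Put $D_j=g_j-g_{j-1}$ and $B_j=B_{g_j}+B_{g_{j-1}}$. We use the following case of the two-constants theorem.

$(*)$ *If an analytic function is $O(1)$ on a disc of radius $\rho$ with real center, and $O(2^{-\beta j})$ on the real diameter, then it is $O(2^{-\beta j})$ on the concentric disc of radius $\rho/j$.*

Indeed, in each half-disc the harmonic measure of the arc is $O(1/j)$ at those points.

By Lemma 4, $(*)$ and Cauchy's estimate, for all $j$ beyond some $j_0$,

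$$|D_j^{(r)}(x')|\le C2^{-\beta j}\big(2^{2\varepsilon j}B_j(x)\big)^r\qquad\text{if }|x'-x|\le\frac{2^{-2\varepsilon j}}{B_j(x)}. \tag{4.8}$$

Given a large $n$, choose $m=2^J$ with $m^{1+3\varepsilon}\le n<(2m)^{1+3\varepsilon}$. For the cells $I_1,\dots,I_n$ define

$$\frac1{h_\nu}=m+r\,m^{2\varepsilon}\sum_{j_0<j\le J}2^{J-j}\sup_{I_\nu}B_j.$$

Each point $p_k$ belonging to one of $g_{j_0},\dots,g_J$ has $1/y_k\le Cm\log^3m\le Cn$. Hence $\sum_\nu\sup_{x\in I_\nu}|x-p_k|^{-1}\le Cn\log n$, and

$$\sum_\nu\frac1{h_\nu}\le Cm^{1+2\varepsilon}n\log^2n\le n^2.$$

So the $h_\nu$ are admissible.

A difference occurring in $\omega_r(f,h_\nu;I_\nu)$ involves only points within $rh_\nu$ of some $x\in I_\nu$. Moreover $rh_\nu2^{2\varepsilon j}B_j(x)\le2^{j-J}$. Write $f=(f-g_J)+g_{j_0}+\sum_{j_0<j\le J}D_j$. By (4.8) and $r>\beta$,

$$\omega_r(f,h_\nu;I_\nu)\le Cm^{-\beta}+Cm^{-r}+C\sum_{j\le J}2^{-\beta j}2^{r(j-J)}\le Cm^{-\beta}.$$

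Thus $\Omega_r(f,n)=O(n^{-\beta/(1+3\varepsilon)})$. Let $\beta\to\alpha$ and $\varepsilon\to0$.

**Proof of (iv).** By (ii) and (2.1), for each $s<\frac12\operatorname{ord}(f)$ we have $\omega_r(f,h)=O(h^s)$ with some $r>s$. For noninteger $s$ this is equivalent to $f\in C^s$ (DeVore & Lorentz, 1993).

**Proof of (v).** Let $f=\chi\,|x-\frac12|^s$, and take an integer $r\ge4s$. Put

$$d_j=\operatorname{dist}(I_j,\tfrac12),\qquad h_j=C_0n^{-2}(1+nd_j)^{3/2}.$$

This choice is admissible for a large constant $C_0$. If $d_j<1/n$, then $\omega_r(f,h_j;I_j)\le Ch_j^s\le Cn^{-2s}$. Otherwise $h_j\le Cn^{-1/2}d_j$, so for large $n$

$$\omega_r(f,h_j;I_j)\le Ch_j^rd_j^{\,s-r}\le Cn^{-r/2}\le Cn^{-2s}.$$

Theorem 3 gives $\operatorname{ord}(f)\ge2s$, and (4.7) gives $\operatorname{ord}(f)\ge1$. An order above $\max(1,2s)$ would, by (iv), put $f$ in $C^{s'}$ for some $s'>s$, which is false. This completes the proof of Theorem 1. □

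## 5. Proof of Theorem 2

On the cube we replace Lemma 4 by an estimate of Bernstein–Walsh type.

**Lemma 6.** *Let $K\subset(0,1)^d$ be compact and $n\ge2$. Let $g\in R_n^\sigma(d)$ have step $l$, with $|g|\le1$ on $[0,1]^d$. For $x\in K$ and each coordinate vector $\mathbf e$, the function $t\mapsto g(x+t\mathbf e)$ is analytic and bounded by $C$ in the disc*

$$|t|\le\frac{c}{n^{d+1}(1+l)\log n}.$$

*The constants depend only on $K$ and $d$.*

**Proof.** The function is rational in $\zeta=e^{lt}-1$ and finite at infinity. It is bounded by $1$ on $[-\tau,\tau]$, where $\tau=c\min(l,1)$.

A neuron with $\lambda\cdot\mathbf e=k\ge1$ contributes $k$ simple poles. They lie on the rays $\arg(1+\zeta)=\pi\nu/k$, with $\nu$ odd and $-k<\nu\le k$, and so satisfy $|\zeta|\ge|\nu|/k$. Thus there are $O(n^{d+1})$ poles $\zeta_q$, and $\sum_q1/|\zeta_q|\le Cn^{d+1}\log n$.

Substitute $\zeta=\frac\tau2(z+1/z)$, $|z|\le1$, and let $z_q$ correspond to $\zeta_q$. The maximum principle gives

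$$|g|\le\prod_q\Big|\frac{1-\bar z_qz}{z-z_q}\Big|.$$

Let $z_0$ be the one of $\pm\mathrm i$ that is nearer to $z$. Then $|z-z_0|\le2|\zeta|/\tau$ and $|z_q-z_0|\ge\frac12\min(1,|\zeta_q|/\tau)$. Hence

$$\delta_q:=\frac{|z-z_0|}{|z_q-z_0|}\le4|\zeta|\Big(\frac1\tau+\frac1{|\zeta_q|}\Big).$$

In the stated disc $|\zeta|\le2l|t|$, so $\sum_q\delta_q\le\frac12$ if $c$ is small. The $q$th factor of the product is at most $(1+\delta_q)/(1-\delta_q)$, and the product is bounded. □

**Proof of Theorem 2.** We may assume that $f$ is not constant. Then $f$ takes different values at the ends of some segment in the open cube whose direction $v$ lies in $(0,\infty)^d$. After a small perturbation, $v$ satisfies (4.1). Let $K$ be any closed cube in $(0,1)^d$ containing this segment.

Put $b=2^d$, and choose $g_j\in R^\sigma_{2^j}(d)$ with error at most $Cb^{-aj}$. Let $l_j$ be its step and $\rho_j$ the radius given by Lemma 6. Put

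$$M_j=1+\max_{k\le j}\sup_K|\nabla g_k|.$$

Apply Lemma 3, with $A=ad$, to a fixed multiple of $g_j$ on the segment. The set $X$ has $O(b^j)$ components, and $|X|\le Cj^3b^j/(2^jl_j)$. The increments of $f$ over the complementary intervals add up to $O(b^{(1-a)j})=o(1)$.

On $X$ we compare $f$ with the coarser network $g_{j'}$, where $j'=\lceil j/a\rceil+j_1$ and $j_1$ is a constant. The increments of $f$ over the components of $X$ add up to at most

$$CM_{j'}|X|+Cb^{j-aj'}\le CM_{j'}|X|+Cb^{-aj_1}.$$

The total increment is fixed and nonzero. So if $j_1$ is large enough, then $M_{j'}|X|\ge c$ for all large $j$. Hence $2^jl_j\le Cj^3b^jM_{j'}$, and

$$1/\rho_j\le Cj^4b^{2j}M_{j'}. \tag{5.1}$$

By Lemma 6, $(*)$ and Cauchy's estimate,

$$\sup_K|\nabla(g_j-g_{j-1})|\le Cj\,b^{-aj}\big(1/\rho_j+1/\rho_{j-1}\big).$$

Summing and using (5.1), we get

$$M_j\le Cj^6\,b^{(2-a)_+j}M_{j'}.$$

The sequence $j,j',j'',\dots$ reaches a bounded range after $O(\log j)$ terms, and these terms add up to at most $aj/(a-1)+O(\log j)$. Iteration therefore gives

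$$\log_bM_j\le\frac{a(2-a)_+}{a-1}\,j+o(j).$$

Substituting in (5.1), we obtain

$$1/\rho_j\le b^{\kappa j+o(j)},\qquad\kappa=2+\frac{(2-a)_+}{a-1}=\max\Big(2,\frac a{a-1}\Big).$$

Let $\kappa'>\kappa$, and fix a large integer $r$. For small $h>0$ choose $j$ with $b^{-\kappa'(j+1)}<h\le b^{-\kappa'j}$. For $x\in K$ and each coordinate vector $\mathbf e$, Lemma 6 gives

$$|\Delta^r_{h\mathbf e}f(x)|\le Cb^{-aj}+C(h/\rho_j)^r\le Ch^{a/\kappa'}.$$

Note that $a/\kappa=\min(a/2,a-1)$. So for each noninteger $s$ below this number, $f$ is uniformly of class $C^s$ on the coordinate segments of $K$.

Multiply $f$ by a smooth cutoff supported inside $K$. A compactly supported function that is uniformly $C^s$ in each variable separately, with $s$ noninteger, belongs to $C^s(\mathbb R^d)$ (Nikol'skii, 1975, Chapter 5). Since $K$ can exhaust the open cube, the theorem follows. □

## 6. Conclusions

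Requiring the weights to have a common step, each weight being used once, restores an inverse theorem for logistic networks without bounding any parameter. On the line, orders up to one are those of step functions with free knots. Above order one, the step can grow at most polylogarithmically. The network can then concentrate its neurons near a singularity, but this improves the resolution only from $n^{-1}$ to about $n^{-2}$. That is why exactly half of the order is recovered as smoothness.

Theorem 1 determines exponents and leaves factors $n^{o(1)}$ undecided. We have shown Theorem 2 to be sharp only for $d=1$, in its threshold and in its exponent for $a\ge2$. The best exponent on a bounded interval for $1<a<2$ remains open, as do the best threshold and exponent for $d\ge2$.
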